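\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Sharp duality for generalized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we sharpen the duality theorem of Delon, Gozlan and Saint-Dizier for barycenters of measures observed through linear maps $P_1,\dots,P_p$. We prove that the dual problem always has a solution of class $C^{1,1}$, with optimal Hessian bounds. We then study the second dual formulation, where the potentials sum to zero, which was known to be exact when one of the $P_i$ is injective. We show that its value is always that of a barycenter problem over signed measures, and that it is exact for all data if and only if the row spaces of the $P_i$ have the running intersection property. In every other case, it already fails for Gaussian distributions.
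\end{abstract}

\maketitle

\section{Introduction}

Much of optimal transport rests on duality~\cite{Vil}. Dual potentials certify that a candidate is optimal, their gradients give the transport maps, and they are the unknowns of many algorithms. This is true in particular of the Wasserstein barycenters of Agueh and Carlier~\cite{AC}. At the Euclidean barycenter $x$ of points $x_1,\dots,x_p$, the forces $\lambda_i(x-x_i)$ add up to zero. In the Wasserstein space, this balance becomes the constraint that the dual potentials add up to zero.

Delon, Gozlan and Saint-Dizier~\cite{DGS} extended barycenters to measures $\nu_i$ on spaces $\R^{d_i}$ which are tied to a common space by linear maps $P_i:\R^d\to\R^{d_i}$. For positive weights $\lambda_i$ of sum $1$, their problem reads
\begin{equation}\label{GWB}\tag{GWB}
\inf_{\gamma\in\PP_2(\R^d)}\FF(\gamma),\qquad \FF(\gamma)=\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma).
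\end{equation}
It models tomography from a few inconsistent views, as well as the fusion of probabilistic models on overlapping image patches. Their main theorem gives two dual formulations, both over potentials $g_i$ defined on the ranges of the $P_i$. The first has the constraint $\sum_ig_i\circ P_i\geq0$ and is always exact. The second has the balance constraint $\sum_ig_i\circ P_i=0$, and is shown to be exact when some $P_i$ is injective. This assumption fails for patches, and for tomography without a prior. Existence of maximizers is not addressed in~\cite{DGS}.

In this paper, we find exactly which families $(P_i)$ make the second formulation exact, we identify its value for all the others, and we construct maximizers with the best possible regularity.

The case of one-dimensional views with a full-dimensional prior was treated earlier in~\cite{AABC}. When all the $P_i$ are the identity, dual maximizers are known to exist~\cite{AC}; see also~\cite{BFR} for other exponents. For general costs on compact spaces, the duality of Carlier and Ekeland~\cite{CE} has a balance constraint, but its potentials are functions of the whole variable $x\in\R^d$ and not of $P_ix$. Algorithms in that setting are studied in~\cite{TDG}. When overlapping marginals are imposed rather than penalized, Gladkov, Kolesnikov and Zimin~\cite{GKZ} showed that dual solutions can be discontinuous or fail to exist. They also study signed measures with given coordinate marginals.

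The condition that we obtain has a long history. For coordinate projections, it is Vorob'ev's condition for the extension of consistent marginals~\cite{Vor}, and it corresponds to chordality in positive semidefinite matrix completion~\cite{GJSW}. For general subspaces, it is the notion of linearly joined sequence of Eisenbud, Green, Hulek and Popescu~\cite{EGHP}, which Blekherman, Sinn and Velasco~\cite{BSV} related to sums of squares. We borrow two algebraic facts from these last two papers, and we give elementary proofs of the versions that we need.

The paper is organized as follows. Section~\ref{sec:reminder} recalls the results of~\cite{DGS}. In Section~\ref{sec:main}, we define acyclic families of subspaces and state our main result, Theorem~\ref{thm:main}. In Section~\ref{sec:dual}, we build $C^{1,1}$ maximizers, we balance them when the family is acyclic, and we relate the balance constraint to signed measures. In Section~\ref{sec:gauss}, we produce Gaussian data with a duality gap for every family which is not acyclic. Finally, Section~\ref{sec:examples} gives optimality conditions and a density estimate, shows that our bounds cannot be improved, and applies the criterion to tomography and patches.

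\section{A brief reminder on duality and semiconcave functions}\label{sec:reminder}

The weights $\lambda_i$ and the linear maps $P_i$ are fixed and arbitrary. By \emph{data}, we mean probability measures $\nu_i\in\PP_2(\R^{d_i})$, $1\le i\le p$, where $\PP_2$ indicates a finite second moment. We write
\[
F_i=\mathrm{Im}(P_i),\qquad N_i=\mathrm{Ker}(P_i),\qquad V_i=N_i^\perp=\mathrm{Im}(P_i^T),
\]
\[
A=\sum_{i=1}^p\lambda_iP_i^TP_i,\qquad Q_i(x)=\lambda_i|P_ix|^2,\qquad Q(x)=\sum_{i=1}^pQ_i(x)=x^TAx,
\]
and $P_i^+:F_i\to V_i$ is the inverse of the restriction of $P_i$ to $V_i$.

Let $\Phi_2(F_i)$ be the space of continuous functions $f:F_i\to\R$ such that $f(y)/(1+|y|^2)$ is bounded. For $g=(g_1,\dots,g_p)\in\prod_i\Phi_2(F_i)$, set
\[
S_ig_i(x)=\inf_{y\in F_i}\{\lambda_i|x-y|^2-g_i(y)\},\qquad J(g)=\sum_{i=1}^p\int_{\R^{d_i}} S_ig_i\,d\nu_i\in[-\infty,+\infty).
\]
Lowering the $g_i$ can only increase $J(g)$. Integrating the definition of $S_i$ against a transport plan gives
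\begin{equation}\label{eq:weak}
\lambda_iW_2^2(\nu_i,\mu)\geq\int S_ig_i\,d\nu_i+\int g_i\,d\mu,\qquad\forall\mu\in\PP_2(F_i).
\end{equation}
We denote by $\VV$ the value of \eqref{GWB}. The two dual values are
\[
\DD_+=\sup\Big\{J(g):\sum_{i=1}^pg_i\circ P_i\geq0\Big\},\qquad
\DD_0=\sup\Big\{J(g):\sum_{i=1}^pg_i\circ P_i=0\Big\},
\]
where $g$ ranges over $\prod_i\Phi_2(F_i)$. Since $J(0)\ge0$, we have $0\leq\DD_0\leq\DD_+$.

\begin{proposition}[Delon--Gozlan--Saint-Dizier {\cite[Proposition 3.2 and Theorem 4.1]{DGS}}]\label{prop:DGS}
For all data, \eqref{GWB} has a solution and $\DD_+=\VV$. If $\dim F_i=d$ for some $i$, then $\DD_0=\VV$.
\end{proposition}

Let $R$ be a nonnegative quadratic form on $\R^d$. A function $f:\R^d\to\R$ is \emph{$R$-semiconcave} if $R-f$ is convex. Equivalently, $f$ is continuous and
\begin{equation}\label{eq:sc}
f(x+z)+f(x-z)\leq2f(x)+2R(z),\qquad\forall x,z\in\R^d.
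\end{equation}
This property is preserved by translations, and by pointwise limits and infima as long as they are real valued. We write $C^{1,1}$ for the differentiable functions with a globally Lipschitz gradient. If $f$ is $R$-semiconcave and $-f$ is $R'$-semiconcave, then $f\in C^{1,1}$ and $-D^2R'\leq D^2f\leq D^2R$ almost everywhere (see~\cite[Chapter 3]{CS}).

Given a subspace $N$, a function $f$ is \emph{$N$-invariant} if $f(x+n)=f(x)$ for all $x\in\R^d$ and $n\in N$. The $N_i$-invariant functions are those of the form $f=g_i\circ P_i$, and then $g_i=f\circ P_i^+$.

\section{Duality and acyclic families of subspaces}\label{sec:main}

\begin{definition}
A family of subspaces $V_1,\dots,V_p$ is \emph{acyclic}, or has the running intersection property, if it can be renumbered so that for each $k\geq2$ there is an index $\pi(k)<k$ with
\begin{equation}\label{eq:RIP}
U_k:=V_k\cap(V_1+\dots+V_{k-1})\subset V_{\pi(k)}.
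\end{equation}
A \emph{dependent section} of the family is a subspace $H\subset\R^d$ such that $\dim(V_i\cap H)\leq1$ for all $i$, and such that the distinct lines among the $V_i\cap H$ are linearly dependent.
\end{definition}

\subsection{Statement of the main result}
Let $\mathcal M$ be the set of signed Borel measures $\sigma$ on $\R^d$ such that $\int(1+|x|^2)\,d|\sigma|<\infty$ and each $P_i\#\sigma$ is a probability measure. The formula defining $\FF$ makes sense on $\mathcal M$.

\begin{theorem}\label{thm:main}\
\begin{enumerate}
\item For all data, the supremum $\DD_+=\VV$ is attained by potentials $g_i=\lambda_i(|\cdot|^2-2\varphi_i)$, where $\varphi_i:F_i\to\R$ is convex, of class $C^{1,1}$, and
\begin{equation}\label{eq:hess}
0\leq\lambda_iD^2(\varphi_i\circ P_i)\leq A\qquad\text{almost everywhere on }\R^d.
\end{equation}
\item For all data, $\DD_0=\inf_{\sigma\in\mathcal M}\FF(\sigma)$.
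\item The following properties are equivalent.
\begin{enumerate}
\item The family $V_1,\dots,V_p$ is acyclic.
\item For all data, $\DD_0=\VV$, and $\DD_0$ is attained by potentials of class $C^{1,1}$.
\item $\DD_0=\VV$ whenever each $\nu_i$ is a centered Gaussian measure with support $F_i$.
\item The family $V_1,\dots,V_p$ has no dependent section.
\end{enumerate}
If they fail, there are Gaussian data as in {\rm(c)} for which $\DD_0=0<\VV$.
\end{enumerate}
\end{theorem}

If $\dim F_i=d$, then $V_i=\R^d$, and \eqref{eq:RIP} holds as soon as $V_i$ comes first. The last assertion of Proposition~\ref{prop:DGS} is therefore a special case of (a)$\Rightarrow$(b). For families which are not acyclic, we make no claim about the attainment of $\DD_0$.

Assertions (1) and (2) and the implication (a)$\Rightarrow$(b) are proved in Section~\ref{sec:dual}, and (b)$\Rightarrow$(c) is trivial. The implication (c)$\Rightarrow$(d) and the last sentence of the theorem follow from Proposition~\ref{prop:gauss}. We begin with (d)$\Rightarrow$(a).

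\subsection{A geometric obstruction to acyclicity}
The next result is a real variant of~\cite[Theorem 0.4]{EGHP} for unions of linear spaces. Its proof adapts Theorem 2.2 and Section 4 of that paper.

\begin{proposition}\label{prop:section}
A finite family of subspaces of $\R^d$ with no dependent section is acyclic.
\end{proposition}

\begin{proof}
The absence of dependent sections is preserved if we intersect all the $V_i$ with the same subspace, or if we delete a member contained in another one. We argue by induction on $p+\sum_i\dim V_i$, the case $p=1$ being trivial. If $V_i\subset V_j$ for some $i\neq j$, we order the other members by induction and put $V_i$ last. So assume that $p\geq2$ and that no member contains another.

We claim that $V_i\not\subset\sum_{j\neq i}V_j$ for some $i$. Otherwise, the space
\[
K=\Big\{(u_1,\dots,u_p)\in\prod_iV_i:\sum_iu_i=0\Big\}
\]
projects onto each factor $V_i$. For $i\neq j$, the condition $u_i\in V_j$ then defines a proper subspace of $K$. Choose $u\in K$ outside all these subspaces. The space $H_0=\mathrm{span}(u_1,\dots,u_p)$ has dimension at most $p-1$, while the $p$ spaces $V_i\cap H_0$ are nonzero and none of them contains another. This contradicts Lemma~\ref{lem:count} below.

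Fix such an index $i$, and put $H=\sum_{j\neq i}V_j$ and $V_j'=V_j\cap H$. Then $V_i'\subsetneq V_i$, and $V_j'=V_j$ for $j\neq i$. By induction, $(V_j')$ is acyclic. The same ordering works for $(V_j)$, because
\[
V_k\cap\sum_{j\in I}V_j=V_k'\cap\sum_{j\in I}V_j'\qquad\text{whenever }k\notin I.
\]
Indeed, in a relation $v_k=\sum_{j\in I}v_j$ with $v_j\in V_j$ for all $j\in I\cup\{k\}$, all the vectors except possibly $v_i$ lie in $H$, and so they all do.
\end{proof}

It remains to establish the counting bound used above.

\begin{lemma}\label{lem:count}
Assume that $V_1,\dots,V_p$ has no dependent section. For a subspace $H$, let $m(H)$ be the number of distinct nonzero spaces which are maximal for inclusion among the $V_i\cap H$. Then $m(H)\leq\dim H$.
\end{lemma}

\begin{proof}
We use induction on $n=\dim H$, the case $n=0$ being clear. Among the maximal spaces, let $\ell_1,\dots,\ell_r$ be the lines and $W_1,\dots,W_s$ those of dimension at least $2$. Note that $\ell_k\cap W_t=\{0\}$ for all $k,t$. If $s=0$, the lines are independent by assumption, and $m(H)=r\leq n$. Assume now that $s\geq1$, and let $\Lambda=\ell_1+\dots+\ell_r$.

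Suppose that $\Lambda\cap W_t\neq\{0\}$ for some $t$. Then some proper subspace $H'$ of $H$ is spanned by lines $\ell_k$ and meets $W_t$ nontrivially: take $H'=\Lambda$ if $\Lambda\neq H$, and otherwise a hyperplane of $H$ spanned by $n-1$ of the lines. The lines $\ell_k\subset H'$ remain maximal in $H'$, and there are at least $\dim H'$ of them. A maximal space containing $W_t\cap H'$ is different from these lines. Hence $m(H')>\dim H'$, which contradicts the induction hypothesis.

So $\Lambda\cap W_t=\{0\}$ for all $t$. A real vector space is not a finite union of proper subspaces. Therefore there is a nonzero linear form on $H$ which vanishes on $\Lambda$, and which vanishes identically on none of the nonzero spaces $W_t\cap W_{t'}$, $t\ne t'$. Let $H'$ be its kernel. Each $W_t\cap H'$ is nonzero and has codimension at most $1$ in $W_t$. If it were contained in $W_{t'}$ with $t'\neq t$, it would equal $W_t\cap W_{t'}$, which we have excluded. Thus none of the $r+s$ spaces $\ell_k$ and $W_t\cap H'$ contains another, and they are the maximal spaces in $H'$. It follows that $m(H)=m(H')\leq n-1$.
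\end{proof}

\section{Study of the two dual problems}\label{sec:dual}

\subsection{Existence and regularity of maximizers}
Our tool is a version of Ilmanen's insertion lemma (see~\cite{Ber}) which keeps track of the quadratic forms and of the directions of invariance. That convex envelopes preserve semiconcavity is well known~\cite{KK}, and it was used to build $C^{1,1}$ functions in~\cite{ALM}.

\begin{lemma}\label{lem:insert}
Let $a$ be $R_a$-semiconcave and $N_a$-invariant, let $b$ be $R_b$-semiconcave and $N_b$-invariant, and assume that $a+b\geq0$ on $\R^d$. Then there is an $(N_a+N_b)$-invariant function $h$ such that $-b\leq h\leq a$, $h$ is $R_a$-semiconcave and $-h$ is $R_b$-semiconcave.
\end{lemma}

\begin{proof}
Let $N=N_a+N_b$, and set
\[
\bar a(x)=\inf_{n_b\in N_b}a(x+n_b),\qquad \bar b(x)=\inf_{n_a\in N_a}b(x+n_a).
\]
Since $a(x+n_b)+b(x+n_a)=(a+b)(x+n_a+n_b)\geq0$, both functions are finite and $\bar a+\bar b\geq0$. They are $N$-invariant, and respectively $R_a$- and $R_b$-semiconcave.

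The function $f=R_a+\bar b$ lies above the convex function $R_a-\bar a$. Its convex envelope
\[
\Gamma(x)=\inf\Big\{\sum_kt_kf(x_k):\ t_k\geq0,\ \sum_kt_k=1,\ \sum_kt_kx_k=x\Big\},
\]
where the sums are finite, thus satisfies $R_a-\bar a\leq\Gamma\leq f$. So $h=R_a-\Gamma$ is $R_a$-semiconcave, and $-b\leq-\bar b\leq h\leq\bar a\leq a$.

Since $f$ is $(R_a+R_b)$-semiconcave, every convex combination $x=\sum_kt_kx_k$ gives
\[
\Gamma(x+z)+\Gamma(x-z)\leq\sum_kt_k\big(f(x_k+z)+f(x_k-z)\big)\leq2\sum_kt_kf(x_k)+2(R_a+R_b)(z).
\]
Taking the infimum, we see from \eqref{eq:sc} that $R_a+R_b-\Gamma=R_b+h$ is convex.

Finally, let $n\in N$. We have $f(\cdot+n)=f+\alpha$, where $\alpha=R_a(\cdot+n)-R_a$ is affine. Hence $\Gamma(\cdot+n)=\Gamma+\alpha$, and $h(\cdot+n)=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(1)]
Call $g\in\prod_i\Phi_2(F_i)$ \emph{admissible} if $\sum_ig_i\circ P_i\geq0$. Call it \emph{regular} if, for each $i$, $g_i\circ P_i$ is $Q_i$-semiconcave and $-g_i\circ P_i$ is $(Q-Q_i)$-semiconcave. In terms of $\varphi_i$, regularity says that $\varphi_i\circ P_i$ and $Q-2\lambda_i\varphi_i\circ P_i$ are convex. It implies that $\varphi_i$ is convex, of class $C^{1,1}$, and satisfies \eqref{eq:hess}. So it suffices to find a regular maximizer.

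We first show that an admissible $g$ with $J(g)>-\infty$ can be made regular without decreasing $J$. For $y\in F_i$, set
\[
\hat g_i(y)=\inf\{\lambda_i|x-y|^2-S_ig_i(x):\ x\in\R^{d_i},\ S_ig_i(x)>-\infty\}.
\]
The function $\hat g_i$ lies between $g_i$ and a quadratic polynomial, and $\lambda_i|\cdot|^2-\hat g_i$ is a supremum of affine functions. Hence $\hat g$ is admissible and $\hat g_i\circ P_i$ is $Q_i$-semiconcave. The definition also gives $S_i\hat g_i\geq S_ig_i$, so $J(\hat g)\geq J(g)$.

Now, for $i=1,\dots,p$ in turn, apply Lemma~\ref{lem:insert} with
\[
a=\hat g_i\circ P_i,\quad b=\sum_{j\neq i}\hat g_j\circ P_j,\quad R_a=Q_i,\quad R_b=Q-Q_i,\quad N_a=N_i,\quad N_b=\{0\},
\]
and replace $\hat g_i$ by $h\circ P_i^+$. Each replacement lowers $\hat g_i$, and it preserves admissibility and the $Q_i$-semiconcavity of $\hat g_i\circ P_i$. After $p$ steps, the family is regular.

We may therefore take a maximizing sequence $(g^n)$ of regular admissible families, with $J(g^n)$ bounded below. All the gradients $\nabla g_i^n$ are $2C$-Lipschitz, for a constant $C$ which depends only on the $P_i$ and the $\lambda_i$. Adding constants of sum zero, we can assume that $g_1^n(0)=\dots=g_p^n(0)=c_n$, and then $c_n\geq0$. Put $w_i^n=\nabla g_i^n(0)$ and $\varepsilon=1/(4+2C)$. Taking $y=\varepsilon w_i^n$ in the definition of $S_i$ gives
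\[
S_ig_i^n(x)\leq2|x|^2+(2+C)\varepsilon^2|w_i^n|^2-c_n-\varepsilon|w_i^n|^2=2|x|^2-c_n-\frac\varepsilon2|w_i^n|^2.
\]
After integration and summation, this shows that $(c_n)$ and $(w_i^n)$ are bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $(g^n)$ converges locally uniformly, and its limit $g$ is regular and admissible. Along this subsequence, $\limsup_nS_ig_i^n\leq S_ig_i$ pointwise, and $S_ig_i^n(x)\leq\lambda_i|x|^2$. Fatou's lemma gives $J(g)\geq\limsup_nJ(g^n)=\DD_+$.
\end{proof}

\subsection{Balanced maximizers for acyclic families}
The next proposition proves (a)$\Rightarrow$(b). It also shows that, in the acyclic case, the dual problem is an unconstrained maximization over $p-1$ functions on the overlaps $U_k$. The order of elimination in the proof is that of dynamic programming on a junction tree (see~\cite{WJ}).

\begin{proposition}\label{prop:tree}
Assume that \eqref{eq:RIP} holds, and set $h_1=0$. For all data, there are $U_k^\perp$-invariant functions $h_k\in C^{1,1}(\R^d)$, $2\leq k\leq p$, with $-2A\leq D^2h_k\leq2A$, such that the formula
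\begin{equation}\label{eq:messages}
\tilde g_k\circ P_k=h_k-\sum_{l:\,\pi(l)=k}h_l,\qquad1\leq k\leq p,
\end{equation}
defines $C^{1,1}$ potentials satisfying $\sum_k\tilde g_k\circ P_k=0$ and $J(\tilde g)=\VV$.
\end{proposition}

\begin{proof}
Let $g$ be given by Theorem~\ref{thm:main}\,(1). For $k$ decreasing from $p$ to $1$, we maintain functions $f_1,\dots,f_k$ and nonnegative quadratic forms $R_1,\dots,R_k$ such that
\begin{equation}\label{eq:invariant}
f_j\text{ is $N_j$-invariant and $R_j$-semiconcave},\qquad\sum_{j\leq k}f_j\geq0,\qquad\sum_{j\leq k}R_j=Q.
\end{equation}
For $k=p$, we take $f_j=g_j\circ P_j$ and $R_j=Q_j$.

At a stage $k\geq2$, apply Lemma~\ref{lem:insert} with $a=f_k$, $b=\sum_{j<k}f_j$, $N_a=N_k$ and $N_b=\bigcap_{j<k}N_j$. Here $N_a+N_b=U_k^\perp$. We obtain a $U_k^\perp$-invariant function $h_k$ such that $-b\leq h_k\leq f_k$, $h_k$ is $R_k$-semiconcave and $-h_k$ is $(Q-R_k)$-semiconcave. In particular $h_k\in C^{1,1}$ and $-2A\leq D^2h_k\leq2A$. Since $U_k\subset V_k\cap V_{\pi(k)}$, the function $h_k$ is both $N_k$- and $N_{\pi(k)}$-invariant. We add $h_k$ to $f_{\pi(k)}$, we add $R_k$ to $R_{\pi(k)}$, and we discard $f_k$ and $R_k$. Then \eqref{eq:invariant} holds at stage $k-1$.

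When stage $k$ is reached, all the indices $l$ with $\pi(l)=k$ have been treated, so that
\[
h_k\leq f_k=g_k\circ P_k+\sum_{l:\,\pi(l)=k}h_l.
\]
This also holds for $k=1$, since then $f_1\geq0$. The right-hand side of \eqref{eq:messages} is $N_k$-invariant, so it defines a $C^{1,1}$ function $\tilde g_k$ on $F_k$, and $\tilde g_k\leq g_k$. Summing \eqref{eq:messages} over $k$ gives $\sum_k\tilde g_k\circ P_k=h_1=0$. Therefore $\VV=J(g)\leq J(\tilde g)\leq\DD_0\leq\VV$.
\end{proof}

\subsection{Link between the balance constraint and signed measures}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(2)]
Let $\sigma\in\mathcal M$, and let $g$ satisfy $\sum_ig_i\circ P_i=0$. Then $\sum_i\int g_i\,d(P_i\#\sigma)=0$, and \eqref{eq:weak} gives $\FF(\sigma)\geq J(g)$. Hence $\DD_0\leq\inf_{\mathcal M}\FF$.

For the converse, we perturb the projections. Consider the Banach spaces
\[
E=L^1(\R^d,(1+|x|^2)\,dx),\qquad E_i=L^1(F_i,(1+|y|^2)\,dy),
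\]
where $dy$ is the Lebesgue measure of $F_i$ (the Dirac mass if $F_i=\{0\}$). We identify Lebesgue densities with measures, so that $\sigma\mapsto P_i\#\sigma$ maps $E$ into $E_i$. Let $B$ be the space of all $e=(e_i)\in\prod_iE_i$ such that each $e_i$ has total mass zero, with the norm $\|e\|=\sum_i\|e_i\|_{E_i}$. For $e\in B$, set
\[
v(e)=\inf\Big\{\sum_{i=1}^p\lambda_iW_2^2(\nu_i,e_i+P_i\#\sigma):\ \sigma\in E,\ e_i+P_i\#\sigma\in\PP_2(F_i)\text{ for all }i\Big\}.
\]
The function $v:B\to[0,+\infty]$ is convex, because $W_2^2(\nu_i,\cdot)$ is convex. Moreover $v(0)\geq\inf_{\mathcal M}\FF$, so it is enough to prove that $\DD_0\geq v(0)$.

\smallskip\noindent\emph{Step 1: $v$ is bounded on the unit ball.}
Let $\rho$ and $\rho_i$ be the standard Gaussian measures on $\R^d$ and on $N_i$. For $\eta\in E_i$, let $L_i\eta$ be the image of $\eta\otimes\rho_i$ under the isomorphism $(y,n)\mapsto P_i^+y+n$. The operator $L_i:E_i\to E$ is bounded and positive, and $P_i\#(L_i\eta)=\eta$. If $\|e\|\leq1$, then
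\[
\sigma=\sum_jL_j|e_j|+\Big(1-\sum_j|e_j|(F_j)\Big)\rho
\]
is a probability measure with $P_i\#\sigma\geq|e_i|$. So the $e_i+P_i\#\sigma$ are probability measures, and their second moments are bounded independently of $e$.

\smallskip\noindent\emph{Step 2: measurable potentials.}
By Step 1, $v$ is continuous at $0$ and has a subgradient there~\cite[Chapter I]{ET}. Extend this linear form to $\prod_iE_i$ by the Hahn--Banach theorem. We obtain Borel functions $g_i$ on $F_i$, with $g_i(y)/(1+|y|^2)$ bounded, such that
\begin{equation}\label{eq:subgrad}
v(e)\geq v(0)+\sum_i\int g_i\,de_i,\qquad\forall e\in B.
\end{equation}
If $\tau\in E$ has mass zero, the change of unknown $\sigma\mapsto\sigma+\tau$ shows that $v((P_i\#\tau)_i)=v(0)$. Applying \eqref{eq:subgrad} to $\pm\tau$ gives $\int\sum_ig_i\circ P_i\,d\tau=0$. Hence $\sum_ig_i\circ P_i$ is almost everywhere constant. Subtracting this constant from $g_1$ does not affect \eqref{eq:subgrad}, so we assume that it is zero.

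Let $\mu_i\in E_i$ be probability measures. Take $e_i=\mu_i-P_i\#\rho$ in \eqref{eq:subgrad}, and use the competitor $\sigma=\rho$ in the definition of $v(e)$. This yields
\begin{equation}\label{eq:allmu}
\sum_i\Big(\lambda_iW_2^2(\nu_i,\mu_i)-\int g_i\,d\mu_i\Big)\geq v(0).
\end{equation}

\smallskip\noindent\emph{Step 3: continuous potentials.}
Let $Z\sim\rho$ and $\varepsilon>0$, and put $g_i^\varepsilon(y)=\E[g_i(y+\varepsilon P_iZ)]$. Since $P_iZ$ is a nondegenerate Gaussian vector in $F_i$, we have $g_i^\varepsilon\in\Phi_2(F_i)$. Moreover $\sum_ig_i^\varepsilon\circ P_i=0$ everywhere.

Let $X_i\sim\nu_i$ be independent of $Z$, and let $(y_{i,l})_{l\geq1}$ be a dense sequence in $F_i$. Given $m\geq1$, let $Y_i$ be the first point among $y_{i,1},\dots,y_{i,m}$ which minimizes $\lambda_i|X_i-y|^2-g_i^\varepsilon(y)$. The law $\mu_i$ of $Y_i+\varepsilon P_iZ$ belongs to $E_i$, and
\[
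\int g_i\,d\mu_i=\E[g_i^\varepsilon(Y_i)],\qquad W_2^2(\nu_i,\mu_i)\leq\E|X_i-Y_i|^2+\varepsilon^2\Tr(P_i^TP_i).
\]
By \eqref{eq:allmu},
\[
\sum_i\int\min_{l\leq m}\{\lambda_i|x-y_{i,l}|^2-g_i^\varepsilon(y_{i,l})\}\,d\nu_i(x)\geq v(0)-\varepsilon^2\Tr(A).
\]
These integrands are integrable and decrease to $S_ig_i^\varepsilon$ as $m\to\infty$. By monotone convergence, $\DD_0\geq J(g^\varepsilon)\geq v(0)-\varepsilon^2\Tr(A)$. We conclude by letting $\varepsilon\to0$.
\end{proof}

\section{Duality gaps for Gaussian distributions}\label{sec:gauss}

\subsection{Construction from a dependent section}
Let $\mathcal X=V_1\cup\dots\cup V_p$. We need a quadratic form which is positive on $\mathcal X\setminus\{0\}$, but agrees on $\mathcal X$ with no positive semidefinite form. For families which are not acyclic, the existence of such a form follows from the main results of~\cite{BSV} and~\cite{EGHP}. Step 1 below is a direct construction.

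\begin{proposition}\label{prop:gauss}
Assume that $V_1,\dots,V_p$ has a dependent section. Then there are centered Gaussian measures $\nu_i$ with supports $F_i$ which are the projections $P_i\#\sigma$ of a signed measure $\sigma$ with a Schwartz density, but are not the projections of any $\gamma\in\PP_2(\R^d)$. For these data, $\DD_0=0<\VV$.
\end{proposition}

\begin{proof}
\emph{Step 1: a quadratic form.}
Let $H$ be a dependent section, and let $\mathcal L$ be the finite set of lines among the $V_i\cap H$. A minimal dependent subset of $\mathcal L$ has generators $u_0,\dots,u_m\in\mathcal X\cap H$ such that $m\geq2$, the vectors $u_1,\dots,u_m$ are independent, and $u_0=u_1+\dots+u_m$. For $t\in(0,1)^m$ with $\sum_kt_k=1$, set
\[
M_t=\sum_{k=1}^m\frac1{t_k}u_ku_k^T-u_0u_0^T.
\]
Writing $a_k=u_k\cdot x$, the Cauchy--Schwarz inequality gives
\[
x^TM_tx=\sum_{k=1}^m\frac{a_k^2}{t_k}-\Big(\sum_{k=1}^ma_k\Big)^2\geq0,
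\]
with equality exactly when $(a_1,\dots,a_m)\in\R t$. So $M_t$ is positive semidefinite, and
\[
\mathrm{Im}(M_t)=\Big\{\sum_{k=1}^mc_ku_k:\ \sum_{k=1}^mc_kt_k=0\Big\}\subset H.
\]
Different values of $t$ give different ranges. We can therefore fix $M=M_t$ whose range is not spanned by a subset of $\mathcal L$.

Let $\mathcal C$ be the convex cone of finite sums of matrices $vv^T$ with $v\in\mathcal X$. It is closed, being generated by a compact convex set of matrices of trace $1$. If $M=\sum_lv_lv_l^T$ with $v_l\in\mathcal X\setminus\{0\}$, then the $v_l$ span $\mathrm{Im}(M)\subset H$, so they lie on lines of $\mathcal L$. This contradicts the choice of $t$, and thus $M\notin\mathcal C$.

By separation, there is a symmetric matrix $\Sigma$ such that $\Tr(\Sigma M)<0$ and $\xi^T\Sigma\xi\geq0$ on $\mathcal X$. Replacing $\Sigma$ by $\Sigma+2c\,\mathrm I_d$ with $c>0$ small, we get
\begin{equation}\label{eq:q}
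\Tr(\Sigma M)<0,\qquad q(\xi):=\xi^T\Sigma\xi\geq2c|\xi|^2\quad\forall\xi\in\mathcal X.
\end{equation}
The form $\theta\mapsto q(P_i^T\theta)$ is nonnegative and vanishes exactly on $F_i^\perp$. Hence $\nu_i=\mathcal N(0,P_i\Sigma P_i^T)$ is well defined and has support $F_i$.

\smallskip\noindent\emph{Step 2: no probability measure has these projections.}
Suppose that $\gamma\in\PP_2(\R^d)$ satisfies $P_i\#\gamma=\nu_i$ for all $i$. Every $u\in\mathcal X$ is of the form $P_i^T\theta$, so $\int(u\cdot x)^2\,d\gamma(x)=q(u)$. Then
\[
0\leq\int x^TMx\,d\gamma(x)=\sum_{k=1}^m\frac{q(u_k)}{t_k}-q(u_0)=\Tr(\Sigma M),
\]
which contradicts \eqref{eq:q}. Since \eqref{GWB} has a solution, we deduce that $\VV>0$.

\smallskip\noindent\emph{Step 3: a signed measure has these projections.}
Let $\chi\in C^\infty(\R)$ be equal to $0$ on $(-\infty,c]$ and to $1$ on $[2c,+\infty)$, and set
\[
\psi(\xi)=\chi\Big(\frac{q(\xi)+2c}{1+|\xi|^2}\Big)e^{-q(\xi)/2}.
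\]
The first factor has bounded derivatives of all orders, and $q(\xi)\geq c|\xi|^2-c$ on its support. So $\psi$ is a real and even Schwartz function. It is therefore the characteristic function of a real signed measure $\sigma$ with a Schwartz density. By \eqref{eq:q}, $\psi=e^{-q/2}$ on $\mathcal X$. The characteristic function of $P_i\#\sigma$ is thus
\[
\theta\mapsto\psi(P_i^T\theta)=\exp\big(-\theta^TP_i\Sigma P_i^T\theta/2\big),
\]
and $P_i\#\sigma=\nu_i$. Hence $\sigma\in\mathcal M$ and $0\leq\DD_0\leq\FF(\sigma)=0$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}
By Theorem~\ref{thm:main}\,(2), $\sqrt{\DD_0}$ and $\sqrt{\VV}$ are the distances from the data to two fixed sets, for the metric $(\sum_i\lambda_iW_2^2)^{1/2}$. Both are therefore $1$-Lipschitz functions of the data. So the gap persists on an open set, and in particular for some finitely supported data.
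\end{remark}

\subsection{A simple example}
Take $d=2$, $P_1x=x_1$, $P_2x=x_2$, $P_3x=x_1+x_2$ and equal weights. Let $\nu_1=\nu_2=\mathcal N(0,1)$ and $\nu_3=\mathcal N(0,s^2)$ with $s>2$. Step 3 applies to $q(\xi)=\xi_1^2+\xi_2^2+(s^2-2)\xi_1\xi_2$, so $\DD_0=0$. On the other hand, for $\gamma\in\PP_2(\R^2)$, the standard deviations $a_i$ of the $P_i\#\gamma$ satisfy $a_3\leq a_1+a_2$. Hence
\[
\FF(\gamma)\geq\frac13\big((a_1-1)^2+(a_2-1)^2+(s-a_3)^2\big)\geq\frac{(s-2)^2}9.
\]
Equality holds for the law of $\frac{s+1}3(Z,Z)$ with $Z\sim\mathcal N(0,1)$, so $\VV=(s-2)^2/9$.

\section{Consequences and examples}\label{sec:examples}

\subsection{Optimality conditions and a density estimate}
In this subsection and the next one, $A$ is invertible and the $P_i$ are onto. The matrices $B_i=\lambda_iP_iA^{-1}P_i^T$ are then positive definite.

\begin{coro}\label{cor:opt}
Let $g_i$ and $\varphi_i$ be given by Theorem~\ref{thm:main}\,(1). Then $0\leq D^2\varphi_i\leq B_i^{-1}$ almost everywhere. A measure $\gamma\in\PP_2(\R^d)$ solves \eqref{GWB} if and only if
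\begin{equation}\label{eq:opt}
\sum_{i=1}^pg_i\circ P_i=0\quad\gamma\text{-a.e.}\qquad\text{and}\qquad(\nabla\varphi_i\circ P_i)\#\gamma=\nu_i\quad\text{for all }i.
\end{equation}
If $\gamma$ is a solution and $\nu_i$ has a bounded density, then so does $P_i\#\gamma$, and
\begin{equation}\label{eq:density}
\|P_i\#\gamma\|_\infty\leq\frac{\|\nu_i\|_\infty}{\det B_i}.
\end{equation}
\end{coro}

When all the $P_i$ are the identity, \eqref{eq:density} is the bound $\lambda_i^{-d}\|\nu_i\|_\infty$ of~\cite{AC}.

\begin{proof}
Multiply $\lambda_iP_i^T(D^2\varphi_i)P_i\leq A$ by $P_iA^{-1}$ on the left and by its transpose on the right. This gives $B_i(D^2\varphi_i)B_i\leq B_i$, which is the Hessian bound.

For any transport plans $\eta_i$ between $\nu_i$ and $P_i\#\gamma$, the equality $J(g)=\VV$ gives
\[
\sum_i\lambda_i\int|x-y|^2\,d\eta_i-\VV=\sum_i\int\big[\lambda_i|x-y|^2-g_i(y)-S_ig_i(x)\big]\,d\eta_i+\int\sum_ig_i\circ P_i\,d\gamma.
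\]
All the integrands on the right are nonnegative. The $i$-th bracket vanishes exactly when $y$ minimizes $z\mapsto\varphi_i(z)-x\cdot z$, that is, when $x=\nabla\varphi_i(y)$. If $\gamma$ and the $\eta_i$ are optimal, the left-hand side is zero and \eqref{eq:opt} follows. Conversely, under \eqref{eq:opt}, the plans $\eta_i=(\nabla\varphi_i\circ P_i,P_i)\#\gamma$ make the right-hand side vanish, so $\FF(\gamma)\leq\VV$.

Finally, for a compact set $K\subset\R^{d_i}$, the area formula gives
\[
(P_i\#\gamma)(K)\leq\nu_i(\nabla\varphi_i(K))\leq\|\nu_i\|_\infty\int_K\det D^2\varphi_i\,dy\leq\frac{\|\nu_i\|_\infty}{\det B_i}\,|K|.\qedhere
\]
\end{proof}

\subsection{Optimality of the bounds}
In the previous proof, the relation $x=\nabla\varphi_i(y)$ on optimal plans only requires $g$ to be a differentiable maximizer. We use this in two examples.

First, let $\nu_i$ be the law of a standard Gaussian vector $Y$, and let $\nu_j=\delta_0$ for $j\neq i$. The cost $\lambda_i|Y-P_ix|^2+\sum_{j\neq i}\lambda_j|P_jx|^2$ is minimal at $x=\lambda_iA^{-1}P_i^TY$. So the law $\gamma$ of this vector solves \eqref{GWB}, and $(Y,B_iY)$ is an optimal coupling of $\nu_i$ and $P_i\#\gamma$. Every differentiable maximizer thus satisfies $\nabla\varphi_i(y)=B_i^{-1}y$. The upper bound in \eqref{eq:hess} is then an equality in all the directions of $A^{-1}V_i$, and \eqref{eq:density} is an equality too.

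Next, take $d=1$, $p=2$, $P_1=P_2=1$ and equal weights. Let $\nu_1$ be uniform on $[-1,1]$, and let $\nu_2$ be its image under $x\mapsto\max(x,3x)$. The barycenter is the image of $\nu_1$ under $x\mapsto\max(x,2x)$. Every $C^1$ maximizer thus satisfies $\varphi_1'(y)=\min(y,y/2)$ on $[-1,2]$. So $C^{1,1}$ cannot be replaced by $C^2$ in Theorem~\ref{thm:main}.

\subsection{Tomography and patches}
We finish by applying Theorem~\ref{thm:main}\,(3) to the situations which motivated~\cite{DGS}.

\smallskip\noindent\emph{Two views.} Any two subspaces form an acyclic family. So $\DD_0=\VV$ for $p=2$, whatever the maps.

\smallskip\noindent\emph{One-dimensional views.} If the $V_i$ are distinct lines, then $\DD_0=\VV$ for all data exactly when these lines are linearly independent. Indeed, all the $U_k$ are then zero, and otherwise $\R^d$ is a dependent section.

\smallskip\noindent\emph{Planar views of a volume.} If the $V_i$ are distinct planes of $\R^3$, then $\DD_0=\VV$ for all data exactly when $p\leq2$. For $p\geq3$, a plane containing none of the lines $V_i\cap V_j$ meets the $V_i$ along $p$ distinct lines, so it is a dependent section.

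\smallskip\noindent\emph{Windows of a signal.} If $P_kx=(x_k,\dots,x_{k+r-1})$, then \eqref{eq:RIP} holds with $\pi(k)=k-1$. By Proposition~\ref{prop:tree}, the dual problem reduces to an unconstrained maximization over functions of $r-1$ variables, however long the signal is.

\smallskip\noindent\emph{Patches of an image.} Let the $P_i$ extract all the $r\times r$ patches of an $n_1\times n_2$ image, with $n_1,n_2>r\geq2$. Let $e_1,e_2,e_3,e_4$ be the basis vectors of the pixels $(1,2)$, $(2,r+1)$, $(r+1,2)$ and $(2,1)$. Two of these pixels lie in a common patch exactly when they are cyclically consecutive. Therefore the nonzero intersections of the $V_i$ with
\[
H=\Big\{\sum_{k=1}^4c_ke_k:\ \sum_{k=1}^4c_k=0\Big\}
\]
are the four lines spanned by $e_1-e_2$, $e_2-e_3$, $e_3-e_4$ and $e_4-e_1$. These vectors sum to zero, so $H$ is a dependent section. For images, the inequality constraint of~\cite{DGS} thus cannot be replaced by an equality, even for Gaussian patch models.

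\end{document}
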